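\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Randomized Optimal Switching from Samples:\\ Minimax Rates Uniform in the Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many trajectories are needed to learn an optimal switching policy for a $d$-dimensional diffusion whose drifts and running costs are unknown Lipschitz functions. For $n$ trajectories and switching costs of size $\varepsilon\in[0,1]$, put $\ell_n=\max\{\varepsilon^{1/3},n^{-1/(d+2)}\}$. We prove that the minimax excess cost is
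\[
n^{-1/2}\ell_n^{-d/2}+n^{-3/(d+2)}\ell_n^{-2}
\]
up to logarithmic factors, in every dimension and uniformly in $\varepsilon$. The rate is attained by the mirror descent flow for randomized switching, run on an estimated model. The main structural fact is that a Gibbs policy at temperature $\lambda$ has an intrinsic length scale $(\varepsilon+\lambda)^{1/3}$. It also implies that the worst-case regularization bias is $\lambda(\varepsilon+\lambda)^{-2/3}$ up to logarithmic factors. When every training episode is charged, the minimax regret is $n^{1/2}\ell_n^{-d/2}$ for $d\le2$ and all $\varepsilon$, and $n^{(d+1)/(d+4)}$ for $d\ge3$ and fixed $\varepsilon>0$, again up to logarithmic factors. No regularity of the switching regions and no margin condition is assumed.
\end{abstract}

\section{Introduction}
In an optimal switching problem, a controller moves a diffusion among finitely many modes and pays a fixed cost for each move. When the coefficients are known, the solution is described by a system of variational inequalities. When they are unknown, the policy has to be learned from trajectories, and the first question is how many trajectories are needed.

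The answer should depend on the switching cost. If switching is free, the controller has a separate decision to learn at every point of the state space, and one expects the curse of dimensionality. If switching is expensive, it does not pay to react to fine features of the coefficients, so there should be less to learn. This paper quantifies the passage from one situation to the other, and the role that entropy regularization plays in it.

\subsection{Literature Review}
The exploratory formulation of continuous-time control is due to Wang, Zariphopoulou and Zhou \cite{WZZ}. Huang, Li, Yu and Zhou \cite{HLYZ} developed it for multi-regime switching. They proved convergence of policy iteration and analyzed a stochastic approximation scheme for policy evaluation.

Our starting point is the work of Dong \cite{Dong}. For fixed switching costs, it bounds the regularization bias by $O(\lambda\log\frac1\lambda)$ and, building on \cite{SSZ}, proves convergence of a mirror descent flow. That analysis uses exact value functions. Dong asks for finite-sample bounds, and for an account of how sampling noise, the temperature and the switching structure interact.

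Nonparametric learning of diffusion control problems was studied by Christensen and Strauch \cite{CS} for impulse control. The closest minimax result that we can cite is that of Christensen, Dexheimer and Strauch \cite{CDS}. They show that the simple regret for stopping a scalar diffusion observed for time $T$ is of order $T^{-1/2}$, with faster rates under a margin condition. Multidimensional reflection problems are treated in \cite{CHT}. Error and regret bounds for absolutely continuous controls, under various structural assumptions, appear in \cite{TZ,JXY,BHX,YZYZ}. To our knowledge, the joint dependence of the minimax risk on the sample size and the switching cost has not been determined, even in dimension one.

Two results on bandits are useful for comparison. With Lipschitz covariates and free switching, the minimax regret is $n^{(d+1)/(d+2)}$ \cite{RZ}. In adversarial bandits, switching costs increase the regret \cite{DDKP}. In our problem the benchmark also pays to switch, and larger costs decrease the regret.

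We use several known ideas. The exponent $1/3$ appears in Dixit's analysis of hysteresis \cite{Dixit} and in the error bound of Barles and Jakobsen for switching systems \cite{BJ}. M\"uller and Cayci \cite{MC} identified the natural policy gradient flow of a finite Markov decision process with the path of regularized optimizers. Our online algorithm uses optimism \cite{JOA}, and its analysis uses a potential argument for bounded occupation densities in the spirit of \cite{XFBJK}. The small variance of the time spent by a diffusion in a small cube was exploited in \cite{DR}. The lower bounds follow Assouad's method \cite{Tsy}.

\subsection{Our Contribution}
Our main result is the minimax excess cost as a function of both the number $n$ of trajectories and the size $\varepsilon$ of the switching costs. We also treat the cumulative regret. Up to logarithmic factors, the rates are as follows.
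\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $\varepsilon\le n^{-3/(d+2)}$ & $n^{-3/(d+2)}\le\varepsilon\le1$\\ \hline
excess cost, $d\le4$ & $n^{-1/(d+2)}$ & $\varepsilon^{-d/6}\,n^{-1/2}$\\
excess cost, $d\ge5$ & $n^{-1/(d+2)}$ & $\varepsilon^{-2/3}\,n^{-3/(d+2)}$\\
regret, $d\le2$ & $n^{(d+1)/(d+2)}$ & $\varepsilon^{-d/6}\,n^{1/2}$\\
regret, $d\ge3$ & $n^{(d+1)/(d+2)}$ & at most $(\varepsilon^{-2/3}n)^{(d+1)/(d+4)}$
\end{tabular}
\end{center}
Every entry has a matching lower bound except the last, which we show to be sharp in $n$ for each fixed $\varepsilon>0$. Thus in low dimension a switching cost $\varepsilon$ gives the rates of a finite problem with $\varepsilon^{-d/3}$ states. This description is valid up to dimension four for the excess cost, and up to dimension two for the regret.

Second, we give a finite-sample bound for the mirror descent flow of \cite{Dong} that is explicit in $n$, $\varepsilon$ and the temperature $\lambda$. In the statistical term, the temperature acts as an additional switching cost. The single choice $\lambda=n^{-3/(d+2)}$ is minimax optimal for all $\varepsilon$.

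Third, we identify the structure behind these rates. A Gibbs policy makes at most logarithmically many switches, on average, in a time interval of length $(\varepsilon+\lambda)^{2/3}$. The number of switches in turn controls two derivatives, in an $L^1$ sense, of the sensitivity of the value to the coefficients. These estimates take the place of any information about the free boundary.

Section 2 describes the learning problem. Section 3 contains the estimates for Gibbs policies. Section 4 gives the algorithms and the minimax theorems. The proofs are in Section 5.

\medskip\noindent{\bf Notations.}
Constants $c,C>0$ may depend on the data in Assumption \ref{ass}, but never on $n$, $\varepsilon$, $\lambda$ or the unknown model. We write $x\lesssim y$ for $x\le C(\log n)^{j}y$, where $j$ is an absolute constant. Throughout, $n$ is larger than a constant. For a dyadic number $H\le1$, $\cD_H$ is the partition of $[0,1]^d$ into cubes of side $H$. For a cube $Q$, put
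\[
\osc_Q(f)=\inf\{\|f-P\|_{L^1(Q)}: P\text{ affine}\}.
\]
Functions that vanish on the boundary of their domain are extended by zero. We identify densities with measures, so that $\rho(f)=\int f\rho$ and $\rho(Q)=\int_Q\rho$.

\section{Problem Setup}
We first formulate the learning problem, and then recall the randomized problem and its flow.

\subsection{Optimal Switching with Unknown Coefficients}
Let $\cO$ be a connected open set with smooth boundary, scaled so that $\bar\cO\subset(0,1)^d$. There are $m\ge2$ modes. The controller chooses the mode $I_t$ and observes the state $X$ and a noisy record $Y$ of the running cost:
\[
dX_t=b_{I_t}(X_t)dt+\sigma(X_t)dW_t,\qquad dY_t=L_{I_t}(X_t)dt+dW'_t .
\]
Here $W$ and $W'$ are independent Brownian motions. A \emph{model} is a family $\theta=(\theta_i)_{i\le m}$ with $\theta_i=(b_i,L_i)$.

\begin{Assumption}\label{ass}
\begin{enumerate}
\item The volatility $\sigma$ is smooth and bounded with bounded derivatives, and $a=\sigma\sigma^T$ is uniformly elliptic. The discount rate $r$ is positive.
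\item The initial mode is $I_{0-}=1$. The initial state has a density $\mu$ on $\cO$ that is bounded and bounded away from zero.
\item The switching costs are $G_{ij}=\varepsilon\bar G_{ij}$ with $\varepsilon\in[0,1]$. The fixed matrix $\bar G$ has zero diagonal and positive off-diagonal entries, and $\bar G_{ij}+\bar G_{jk}>\bar G_{ik}$ for $j\notin\{i,k\}$.
\item The model belongs to the set $\Theta$ of all models such that $L_i\ge0$ and $\theta_i$ is bounded by $K$ and $K$-Lipschitz on $\R^d$.
\end{enumerate}
\end{Assumption}

Only $\theta$ is unknown. An \emph{episode} ends at $\zeta=\tau_\cO\wedge\tau$, where $\tau_\cO$ is the exit time from $\cO$ and $\tau$ is an independent exponential clock of rate $r$. Its cost is
\[
J=\int_0^\zeta L_{I_t}(X_t)dt+\sum_{\text{switches }i\to j}G_{ij},
\]
so that $\E J$ is the usual discounted cost. A \emph{strategy} is a non-anticipating, possibly randomized, choice of $I$ for which the number $N$ of switches has finite mean. Let $v^*(\theta)$ be the infimum of $\E^\theta J$ over strategies.

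A \emph{learner} chooses a strategy for each episode, using the earlier observations. Laws are defined by Girsanov's theorem from the experiment with $\theta=0$. If $J_k$ is the cost of episode $k$, the minimax regret and the minimax excess cost are
\[
\mathcal R_n(\varepsilon)=\inf_{\text{learners}}\ \sup_{\theta\in\Theta}\ \sum_{k=1}^n\big(\E^\theta J_k-v^*(\theta)\big),\qquad
\mathcal E_n(\varepsilon)=\inf_{\text{learners}}\ \sup_{\theta\in\Theta}\ \big(\E^\theta J_{n+1}-v^*(\theta)\big).
\]
In the definition of $\mathcal E_n$, the first $n$ episodes are free training runs. We stop them at the clock or at the exit from a fixed open ball $\cO'\supset[0,1]^d$, so that the data cover $\cO$ up to its boundary. All charged episodes take place in $\cO$.

Write
\[
\cL^0=\tfrac12a:D^2,\qquad \cL_i=\cL^0+b_i\cdot D,\qquad \cA=\tfrac12\dv(aD\,\cdot\,).
\]
If $\varphi_i\in C^2(\bar\cO)$ vanish on $\partial\cO$, It\^o's formula gives, for every strategy,
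\begin{equation}\label{dynkin}
\E J-\mu(\varphi_1)=\E\Big[\int_0^\zeta(\cL_{I_t}\varphi_{I_t}-r\varphi_{I_t}+L_{I_t})(X_t)dt+\sum_{\text{switches }i\to j}(G_{ij}+\varphi_j-\varphi_i)(X_t)\Big].
\end{equation}

\subsection{Randomized Switching and the Mirror Descent Flow}
Estimated models will lie in a larger class $\cB$. It consists of the models that are bounded by $K_1$ and $K_1$-Lipschitz on $[0,1]^d$, with no sign condition on $L_i$. The constant $K_1\ge K$ is fixed in Section 4.

Following \cite{Dong}, a \emph{feedback policy} is a family $\pi=(\pi^{ij}(x))_{i\ne j}$ of bounded switching intensities. The \emph{reference policy} is $\pi^{ij}\equiv1$. With $\Ent(z)=z\log z-z+1$, set
\[
v^\lambda(\vartheta;\pi)=\E^{\vartheta,\pi}\Big[J+\lambda\int_0^\zeta\sum_{j\ne I_t}\Ent(\pi^{I_tj}(X_t))dt\Big],\qquad v^\lambda(\vartheta)=\inf_\pi v^\lambda(\vartheta;\pi).
\]
The HJB system of the model $\vartheta=(b_i,L_i)_i$ is
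\begin{equation}\label{hjb}
\cL_iV_i-rV_i+L_i=\lambda\sum_{j\ne i}(\pi^{ij}-1),\qquad \pi^{ij}=\exp\Big(\frac{V_i-V_j-G_{ij}}\lambda\Big),\qquad V_i|_{\partial\cO}=0 .
\end{equation}
We denote its solution by $V^\vartheta$, and the \emph{Gibbs policy} in \eqref{hjb} by $\pi^\vartheta$. The next lemma is a version of \cite[Theorem 2.1, Lemmas 3.1 and 3.2]{Dong}. We include a proof because we need second derivatives, signed costs and uniformity in $\varepsilon$.

\begin{lemma}\label{lem_apriori}
For $\vartheta\in\cB$ and $\lambda\in(0,1]$, system \eqref{hjb} has a unique classical solution. It lies in $W^{3,p}(\cO)$ for all $p<\infty$, and
\[
\|V_i\|_{W^{2,p}}\le C_p,\qquad \|\cA V_i\|_\infty\le C,\qquad \lambda\pi^{ij}\le C .
\]
Moreover, $v^\lambda(\vartheta)=v^\lambda(\vartheta;\pi^\vartheta)=\mu(V_1^\vartheta)$.
\end{lemma}

Let $V_i^{\pi,\lambda}(x)$ be the regularized cost of $\pi$ started from $(x,i)$. For a continuous schedule $\boldsymbol\lambda_s\ge0$, the mirror descent flow of \cite{Dong} is
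\begin{equation}\label{flow}
\partial_sZ^{ij}_s=V_i^{\pi_s,\boldsymbol\lambda_s}-V_j^{\pi_s,\boldsymbol\lambda_s}-G_{ij}-\boldsymbol\lambda_sZ_s^{ij},\qquad \pi_s^{ij}=\exp(Z^{ij}_s).
\end{equation}
The following analogue of the central path property in \cite{MC} reduces the study of the flow to that of Gibbs policies.

\begin{lemma}\label{lem_path}
Let $\eta'_s=1-\boldsymbol\lambda_s\eta_s$ and $\eta_0=0$. If \eqref{flow} is run in a model $\vartheta\in\cB$ from $Z_0=0$, then for $s>0$ the policy $\pi_s$ is the Gibbs policy of $\vartheta$ at temperature $1/\eta_s$.
\end{lemma}

For the annealing schedule $\boldsymbol\lambda_s=(1+s)^{-1/2}$ of \cite{Dong}, one has $\eta_s\sim\sqrt s$.

\section{The Length Scale of Gibbs Policies}
For $\lambda\in(0,1]$, define
\[
\ell=(\varepsilon+\lambda)^{1/3},\qquad \Lambda=1+\log(1/\lambda).
\]
In time $\ell^2$ the state moves a distance of order $\ell$, so the relative merits of the modes change by $O(\ell)$. Reacting to this change gains $O(\ell^3)$, which is the price of one switch. The next lemma makes this precise, even for a policy computed in the wrong model.

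\begin{lemma}\label{lem_count}
Let $\theta,\vartheta\in\cB$. If $\pi^\vartheta$ is used in the model $\theta$, then $\E N\le C\Lambda\ell^{-2}$ from every initial state and mode.
\end{lemma}

A first consequence is the dependence of the regularization bias on the switching cost.

\begin{theorem}\label{thm_bias}
For all $\theta\in\Theta$, $\varepsilon\in[0,1]$ and $\lambda\in(0,1]$,
\[
0\le v^\lambda(\theta)-v^*(\theta)\le C\Lambda^2\,\lambda\,(\varepsilon+\lambda)^{-2/3}.
\]
If $K$ is large enough and $\varepsilon+\lambda\le c$, then $\sup_{\theta\in\Theta}\big(v^\lambda(\theta)-v^*(\theta)\big)\ge c\,\lambda\,(\varepsilon+\lambda)^{-2/3}$.
\end{theorem}

In particular, the $O(\lambda\log\frac1\lambda)$ bound of \cite{Dong} cannot be uniform in the switching cost. For $\varepsilon\le\lambda$, the worst-case bias is $\lambda^{1/3}$ up to logarithmic factors.

We now turn switch counts into regularity. Let $\Gamma$ be the Dirichlet Green function of $-\cA$ in $\cO$, and set $Tf(y)=\int_\cO|x-y|^{1-d}f(x)dx$. For a dyadic cube $q$, define
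\[
\omega^0_q(x)=\osc_q(\Gamma(x,\cdot)),\qquad \omega_q=\omega_q^0+T\omega_q^0 .
\]
These functions do not depend on the model. Lemma \ref{lem_green} in the appendix shows that
\begin{equation}\label{oscsum}
\sum_{q\in\cD_H}\omega_q\le CH^2\log\frac2H,\qquad \sum_{q\in\cD_H}\osc_q(f)\le CH^2\log\frac2H\;\|\cA f\|_1
\end{equation}
for $f\in W^{2,2}\cap W^{1,2}_0(\cO)$.

For a given strategy, define the occupation measures by $g_i(f)=\E\int_0^\zeta f(X_t)1_{\{I_t=i\}}dt$. For a feedback policy, $\nu=\sum_{i\ne j}\pi^{ij}g_i$ is the mean density of switching locations, so that $\|\nu\|_1=\E N$. Put $\alpha_H=H^2$ if $d\ge3$ and $\alpha_H=1$ if $d\le2$.

\begin{lemma}\label{lem_occ}
Let the model belong to $\cB$.
\begin{enumerate}
\item[(i)] For every strategy, $g_i$ has a density bounded by $C$. From every initial state and mode, the mean time spent in a cube of side $H$ is at most $C\alpha_H$.
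\item[(ii)] For every feedback policy, $g_i\in W^{2,p}\cap W_0^{1,p}(\cO)$ for all $p<\infty$, and
\[
\|Dg_i\|_2^2+\|\cA g_i\|_1\le C(1+\E N),\qquad \osc_q(g_i)\le C\int\omega_q\,(1+\nu).
\]
\end{enumerate}
For models in $\Theta$, these statements and \eqref{oscsum} also hold with $\cO'$ in place of $\cO$.
\end{lemma}

\begin{lemma}[Sensitivity]\label{lem_sens}
Let $\theta,\vartheta\in\cB$. Let $g_i$ be the occupation densities of $\pi^\vartheta$ in the model $\theta$, and put $F_i^{\theta,\vartheta}=g_i\,(DV_i^\vartheta,1)$. Then
\begin{equation}\label{sens}
v^\lambda(\theta;\pi^\vartheta)-v^\lambda(\vartheta)=\sum_i\int(\theta_i-\vartheta_i)\cdot F_i^{\theta,\vartheta}.
\end{equation}
Each component $F$ of $F_i^{\theta,\vartheta}$ lies in $W^{2,2}\cap W^{1,2}_0(\cO)$ and satisfies
\[
|F|\le Cg_i,\qquad \|\cA F\|_1\le C\Lambda\ell^{-2},\qquad \int\frac{|DF|^2}{g_i+1/n}\le C\Lambda\ell^{-2}\log n .
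\]
\end{lemma}

The function $\cA F$ contains third derivatives of $V^\vartheta$, which blow up near the free boundary as $\lambda\to0$. The point of the lemma is that the singular term is a bounded multiple of the switching intensity. After multiplication by $g_i$, its integral is bounded by the number of switches.

\section{Finite-Sample Error and Regret}
Both of our algorithms use the same confidence sets. Fix a dyadic number $h$ with
\[
\tfrac12n^{-1/(d+2)}\le h\le n^{-1/(d+4)},
\]
and let $\cD$ be the union of the $\cD_H$ over $h\le H\le1$. For $Q\in\cD$, put $\Omega_Q=\sum_{q\in\cD_h,\,q\subseteq Q}\omega_q$. Let $\cB_h$ be the set of models in $\cB$ that are polynomials of degree at most four in each variable on every $q\in\cD_h$.

Every $\theta\in\Theta$ has an approximation $\theta^h\in\cB_h$ such that
\begin{equation}\label{sieve}
|\theta-\theta^h|\le Ch,\qquad \int_q(\theta-\theta^h)P=0\quad\text{for all }q\in\cD_h\text{ and polynomials $P$ of degree}\le2 .
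\end{equation}
To construct it, take the multilinear interpolant of $\theta$, whose error is $O(h)$. On each cell, add the bubble $\prod_\alpha y_\alpha(1-y_\alpha)$, in local coordinates $y\in[0,1]^d$, times the quadratic polynomial that corrects the moments. The correction vanishes on the boundary of the cell, has size $O(h)$ and has gradient $O(1)$. We take $K_1$ large enough that $\theta^h\in\cB$.

After $k$ episodes, let $\hat\rho_{k,i}$ be the total empirical occupation measure of mode $i$. Let $\hat\nu_k$ be $k\,dx$ plus the counting measure of all switching locations. With $\tilde X=(X,Y)$, define the residual
\[
\mathrm{Res}_{k,i}(\vartheta,f)=\sum_{\text{episodes }l\le k}\int_0^\zeta1_{\{I_t=i\}}f(X_t)\big(d\tilde X_t-\vartheta_i(X_t)dt\big).
\]
The confidence set $\cC_k$ consists of all $\vartheta\in\cB_h$ such that
\begin{equation}\label{test}
|\mathrm{Res}_{k,i}(\vartheta,P1_Q)|\le(\log n)^2\Big(\sqrt{\hat\rho_{k,i}(Q)}+1+h\,\hat\nu_k(\Omega_Q)\Big)
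\end{equation}
for all $i$, all $Q\in\cD$ and all affine $P$ with $|P|\le1$ on $Q$. It is a compact convex set of finite dimension. The last term in \eqref{test} allows for the approximation error, and it is computed from the observed switches.

We consider two ways of collecting data.
\begin{enumerate}
\item[(A)] The episodes take place in $\cO'$ and use the reference policy. The weights $\omega_q$ are those of $\cO'$. Put $N_*=1$.
\item[(B)] The episodes take place in $\cO$. Each uses the Gibbs policy, at a fixed temperature $\lambda\in[h^3,1]$, of a model in $\cB$ chosen from the earlier data. Put $N_*=\ell^{-2}$.
\end{enumerate}
Let $g_{k,i}$ and $\nu_k$ be the densities of episode $k$ conditional on the past, and let $\bar\rho_{k,i}=\sum_{l\le k}g_{l,i}$.

\begin{lemma}\label{lem_conf}
Let $\theta\in\Theta$. In both cases, the following holds with probability at least $1-n^{-2}$. For every $k\le n$ we have $\theta^h\in\cC_k$. If $\vartheta\in\cC_k$ and $\delta$ is a component of $\theta_i^h-\vartheta_i$, then for all $Q\in\cD$ and affine $P$,
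\begin{equation}\label{moment}
\Big|\int_Q\delta P\,\bar\rho_{k,i}\Big|\lesssim\|P\|_{L^\infty(Q)}\Big(\sqrt{\bar\rho_{k,i}(Q)}+1+S_Q\Big).
\end{equation}
The random numbers $S_Q\ge0$ do not depend on $k$ or $\vartheta$, and
\begin{equation}\label{slack}
\sum_{Q\in\cD}S_Q\lesssim nh^3N_*+\sqrt n\,(1+h^{2-d/2}).
\end{equation}
\end{lemma}

We can now state the finite-sample bound for the flow. If a confidence set is empty, the algorithms use the zero model.

\begin{theorem}\label{thm_flow}
Collect $n$ episodes as in {\rm(A)}, with $h$ the largest dyadic number not exceeding $n^{-1/(d+2)}$. Choose any $\vartheta\in\cC_n$, and run the flow \eqref{flow} in the model $\vartheta$ from $Z_0=0$. With probability at least $1-n^{-2}$,
\begin{equation}\label{threeway}
\E^{\theta,\pi_s}J-v^*(\theta)\lesssim\frac{1}{\sqrt n\,(\varepsilon+\lambda)^{d/6}}+\frac{n^{-3/(d+2)}+\lambda}{(\varepsilon+\lambda)^{2/3}}
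\end{equation}
simultaneously for all $\varepsilon\in[0,1]$ and all $s$ such that $\lambda:=1/\eta_s\in[n^{-3/(d+2)},1]$.
\end{theorem}

The same data serve for the whole flow, and the flow time enters the bound only through $\lambda$. With the annealing schedule of \cite{Dong}, the temperature $n^{-3/(d+2)}$ is reached at a time of order $n^{6/(d+2)}$.

For the online problem, recall that $\ell_n=\max\{\varepsilon^{1/3},n^{-1/(d+2)}\}$.

\begin{theorem}\label{thm_regret}
Let $\lambda=(\ell_n^2/n)^{3/(d+4)}$, and let $h$ be the largest dyadic number not exceeding $\lambda^{1/3}$. In episode $k$, use $\pi^{\vartheta_k}$, where $\vartheta_k$ minimizes $v^\lambda$ over $\cC_{k-1}$. Then for every $\theta\in\Theta$,
\[
\sum_{k=1}^n\big(\E^\theta J_k-v^*(\theta)\big)\lesssim\sqrt n\,\ell_n^{-d/2}+(n/\ell_n^2)^{\frac{d+1}{d+4}} .
\]
\end{theorem}

The next theorem applies to all learners, including adaptive and model-free ones.

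\begin{theorem}\label{thm_lower}
There is $K_0$, independent of $n$ and $\varepsilon$, such that for $K\ge K_0$ and all $\varepsilon\in[0,1]$,
\[
\mathcal E_n(\varepsilon)\ge c\Big(n^{-1/2}\ell_n^{-d/2}+n^{-\frac3{d+2}}\ell_n^{-2}\Big),\qquad
\mathcal R_n(\varepsilon)\ge c\Big(\sqrt n\,\ell_n^{-d/2}+n^{\frac{d+1}{d+4}}\Big).
\]
These bounds hold even if the running costs are known.
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor_main}
Let $K\ge K_0$. Up to logarithmic factors, and uniformly in $\varepsilon\in[0,1]$,
\[
\mathcal E_n(\varepsilon)\asymp n^{-1/2}\ell_n^{-d/2}+n^{-\frac3{d+2}}\ell_n^{-2}\quad(d\ge1),\qquad \mathcal R_n(\varepsilon)\asymp\sqrt n\,\ell_n^{-d/2}\quad(d\le2).
\]
For $d\ge3$, again up to logarithmic factors, $\mathcal R_n(\varepsilon)\asymp n^{(d+1)/(d+2)}$ if $\varepsilon\le n^{-3/(d+2)}$, and $\mathcal R_n(\varepsilon)\asymp n^{(d+1)/(d+4)}$ if $\varepsilon>0$ is fixed.
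\end{corollary}

We point out three limitations. For $d\ge3$, our regret bounds do not match when $\varepsilon$ is a power of $n$ strictly between these two regimes. The minimization in Theorem \ref{thm_regret} is not convex, whereas Theorem \ref{thm_flow} needs only a convex feasibility problem and the flow. Finally, we assume continuous observation and a known volatility.

\section{Proofs of all Main Results}

\subsection{Proof of Lemma \ref{lem_apriori}}
At a positive maximum of $V_i(x)$ over $(i,x)$, the equation gives $rV_i\le L_i+m\lambda$. At a negative minimum, $\pi^{ij}\le1$ for all $j$, so $rV_i\ge L_i$. Hence $|V_i|\le(K_1+m\lambda)/r$. The same bound holds if $L_i$ and the right-hand side are multiplied by a factor in $[0,1]$. The Leray--Schauder theorem gives a solution, for any $\lambda>0$, and elliptic regularity \cite[Theorems 9.15 and 9.19]{GT} places it in $W^{3,p}$. Uniqueness follows by considering a positive maximum of the difference of two solutions.

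Suppose that $V_i(x)-V_j(x)-G_{ij}$ has a positive maximum over $(i,j,x)$. The maximum point is interior. At this point, for every $k\ne j$,
\[
V_j-V_k-G_{jk}\le(V_i-V_k-G_{ik})-(V_i-V_j-G_{ij})\le0,
\]
so $\pi^{jk}\le1$. Subtracting the equations for $i$ and $j$, and using $D^2(V_i-V_j)\le0$, we obtain
\[
\lambda\max_{i\ne j}\|\pi^{ij}\|_\infty\le C(1+\|DV\|_\infty).
\]
This is trivially true if the maximum is not positive. The $W^{2,p}$ estimate now gives $\|V\|_{W^{2,p}}\le C_p(1+\|DV\|_\infty)$. For $p>d$, the gradient term is absorbed by interpolation with the bound on $\|V\|_\infty$. The three estimates follow.

The last assertion follows from \eqref{dynkin} with $\varphi=V$, since $\min_{z\ge0}\{zy+\lambda\Ent(z)\}=-\lambda(e^{-y/\lambda}-1)$, with the minimum at $z=e^{-y/\lambda}$.\qed

\subsection{Proof of Lemma \ref{lem_path}}
For $\eta>0$, let $U(\eta)$ be $\eta$ times the solution of \eqref{hjb} at temperature $1/\eta$, and let $U(0)=0$. Then $U(\eta)$ is the unique solution, with zero boundary values, of
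\[
(\cL_i-r)U_i+\eta L_i=\sum_{j\ne i}(\pi^{ij}-1),\qquad \log\pi^{ij}=Z^{ij}:=U_i-U_j-\eta G_{ij}.
\]
The linearized system is invertible by the maximum principle and the Fredholm alternative, so $U$ is $C^1$ in $\eta\ge0$. Its derivative satisfies
\[
(\cL_i-r)\dot U_i+L_i+\sum_{j\ne i}\pi^{ij}(\dot U_j+G_{ij}-\dot U_i)=0 .
\]
Consequently $\tilde U=U-\eta\dot U$ satisfies
\[
(\cL_i-r)\tilde U_i+\sum_{j\ne i}\big[\pi^{ij}(\tilde U_j-\tilde U_i)+\Ent(\pi^{ij})\big]=0 .
\]
Thus $V^{\pi,\lambda'}=\dot U+\lambda'(U-\eta\dot U)$ for every $\lambda'\ge0$. At $Z(\eta_s)$, the right-hand side of \eqref{flow} is therefore
\[
(1-\boldsymbol\lambda_s\eta_s)(\dot U_i-\dot U_j-G_{ij})=\partial_sZ^{ij}(\eta_s).
\]
The vector field in \eqref{flow} is locally Lipschitz in the supremum norm, by the maximum principle. Hence $Z(\eta_s)$ is the only solution starting from zero.\qed

\subsection{Proof of Lemma \ref{lem_count}}
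First let $\theta=\vartheta$, and write $V=V^\vartheta$. Lemma \ref{lem_apriori} gives
\begin{equation}\label{gap}
V_i-V_j\le G_{ij}+C\lambda\Lambda,\qquad\text{and hence}\qquad|V_i-V_j|\le C\Lambda\ell^3 .
\end{equation}
Put
\[
f_j=b_j\cdot DV_1+L_j,\qquad \Phi_j=(\cL^0-r)V_1+f_j .
\]
The functions $\Phi_j$ are bounded by $C$. Since $\cA V_1$ is bounded, $DV_1$ is log-Lipschitz by Lemma \ref{lem_green}. As $\ell\ge\lambda^{1/3}$, it follows that $|f_j(y)-f_j(x)|\le C\Lambda(|y-x|+\ell)$.

Start from $(x,i)$. Let $\varsigma=\zeta\wedge\ell^2$, and let $N_\varsigma$ be the number of switches before $\varsigma$. Let $\mathcal S$ be the mean switching cost plus the mean entropy cost on $[0,\varsigma]$. Apply It\^o's formula to $V_{I_t}(X_t)-V_1(X_t)$ under the Gibbs policy. By \eqref{hjb} and \eqref{gap},
\begin{equation}\label{c1}
\mathcal S+\E\int_0^\varsigma\Phi_{I_t}(X_t)dt\le C\Lambda\ell^3 .
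\end{equation}
Choose $j$ that minimizes $f_j(x)$, and let $\E^j$ refer to the process that stays in mode $j$. Since $\cL_jV_j-rV_j+L_j\ge-m\lambda$, It\^o's formula for $V_j-V_1$ gives
\begin{equation}\label{c2}
\E^j\int_0^\varsigma\Phi_j(X_t)dt\ge-C\Lambda\ell^3 .
\end{equation}

By the choice of $j$, we have $\Phi_{I_t}(X_t)\ge\Phi_j(X_t)-C\Lambda(|X_t-x|+\ell)$. Also $\E\sup_{t\le\varsigma}|X_t-x|\le C\ell$. By Girsanov's theorem and Pinsker's inequality, the laws of $(X_{\cdot\wedge\varsigma},\varsigma)$ under $\E$ and $\E^j$ are within $C\ell$ in total variation. The integral in \eqref{c2} is bounded by $C\ell^2$, so its two expectations differ by at most $C\ell^3$. Combining these facts with \eqref{c1} and \eqref{c2} yields $\mathcal S\le C\Lambda\ell^3$.

Since $\Ent(z)\ge z-2$, we also have $\mathcal S\ge c\ell^3\E N_\varsigma-C\lambda$. Therefore $\E N_\varsigma\le C\Lambda$, uniformly in $(x,i)$. The strong Markov property at the switching times then gives $\E N_\varsigma^2\le C\Lambda^2$.

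For general $\theta$, the Girsanov density for the change of drift on $[0,\varsigma]$ has bounded second moment, and it does not change the intensities. By the Cauchy--Schwarz inequality, $\E^\theta N_\varsigma\le C\Lambda$. Finally, sum over successive intervals of length $\ell^2$, using the Markov property and $\mathbb P(\zeta>k\ell^2)\le e^{-rk\ell^2}$.\qed

\subsection{Proof of the Upper Bound in Theorem \ref{thm_bias}}
Feedback policies are strategies and $\Ent\ge0$, so $v^\lambda\ge v^*$. By \eqref{dynkin} with $\varphi=V^\theta$, and by \eqref{gap}, every strategy satisfies
\[
v^\lambda(\theta)\le\E J+C\lambda\Lambda(1+\E N).
\]
In particular, $v^\lambda\to v^*$ as $\lambda\to0$. Now take the Gibbs policy at temperature $\lambda/2$ as the strategy. Lemma \ref{lem_count} gives
\[
v^\lambda\le v^{\lambda/2}+C\Lambda^2\lambda(\varepsilon+\lambda)^{-2/3}.
\]
Apply this at the temperatures $2^{-k}\lambda$ and sum over $k\ge0$. Since $\varepsilon+2^{-k}\lambda\ge2^{-k}(\varepsilon+\lambda)$, the $k$-th error term is at most $C(1+k)^22^{-k/3}$ times the first. This proves the upper bound. The lower bound is proved in Section \ref{sec_lower}.\qed

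\subsection{Proof of Lemma \ref{lem_occ}}
We use the properties of $\Gamma$ and $T$ listed in the appendix.

(i) Let $f\ge0$ be bounded. The function $\Gamma f$ is nonnegative, and $|D\Gamma f|\le CTf$. The It\^o--Krylov formula gives
\[
\E_x\int_0^\zeta f(X_t)dt\le\Gamma f(x)+C\,\E_x\int_0^\zeta Tf(X_t)dt .
\]
The kernel of $T^{d+1}$ is bounded and $\E\zeta\le1/r$. Iterating, we bound the left-hand side by
\[
C\sum_{j=0}^d\Gamma T^jf(x)+C\|f\|_1 .
\]
Integration against $\mu$ gives $C\|f\|_1$, so $g_i\le C$. For $d\ge3$, each $\Gamma T^j$ has kernel at most $C|x-y|^{2-d}$, which gives the bound $CH^2$ for a cube. For $d\le2$, use $\E\zeta\le1/r$.

(ii) Write $\cL_i=\cA+\tilde b_i\cdot D$, where $\tilde b_i$ is Lipschitz. By It\^o's formula, the $g_i$ solve
\begin{equation}\label{adjoint}
-\cA g_i+\dv(\tilde b_ig_i)+rg_i=\mu1_{\{i=1\}}+\sum_{j\ne i}(\pi^{ji}g_j-\pi^{ij}g_i)
\end{equation}
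when tested against smooth functions that vanish on the boundary. Since the $g_j$ are bounded, elliptic regularity gives $g_i\in W_0^{1,p}$ and then $g_i\in W^{2,p}$. Moreover,
\begin{equation}\label{Ag}
|\cA g_i|\le C(1+\nu+|Dg_i|).
\end{equation}
Together with $c\|Dg_i\|_2^2\le\|g_i\|_\infty\|\cA g_i\|_1$, this proves the first estimate.

The Green representation and \eqref{Ag} give $|Dg_i|\le CT(1+\nu)+CT|Dg_i|$. Iterating $d+1$ times, we get
\[
|Dg_i|\le CT(1+\nu)+C\|Dg_i\|_1\le CT(1+\nu).
\]
The last step uses the first estimate and the fact that the kernel of $T$ is bounded below. Since $T$ is symmetric,
\[
\osc_q(g_i)\le\int\omega_q^0|\cA g_i|\le C\int\omega_q(1+\nu).
\]
The same arguments apply in $\cO'$.\qed

\subsection{Proof of Lemma \ref{lem_sens}}
Identity \eqref{sens} is \eqref{dynkin} in the model $\theta$, with $\varphi=V^\vartheta$ and the HJB system of $\vartheta$.

Write $F=g_i\varphi_i$, where either $\varphi_j=1$ for all $j$ or $\varphi_j=D_\alpha V_j^\vartheta$ for all $j$. By Lemma \ref{lem_apriori}, $\varphi_j$ is bounded and $\|D\varphi_j\|_2\le C$. Differentiating \eqref{hjb} gives
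\[
\Big|\cA\varphi_i-\sum_{j\ne i}\pi^{ij}(\varphi_i-\varphi_j)\Big|\le C(1+|D^2V_i^\vartheta|).
\]
Hence $g_i|\cA\varphi_i|\le C(\nu+1+|D^2V_i^\vartheta|)$. The bound on $\|\cA F\|_1$ now follows from Lemmas \ref{lem_count} and \ref{lem_occ}, and from
\[
\cA F=\varphi_i\cA g_i+g_i\cA\varphi_i+aDg_i\cdot D\varphi_i .
\]
Finally, integration by parts gives
\[
c\int\frac{|Dg_i|^2}{g_i+1/n}\le-\int\log(1+ng_i)\,\cA g_i\le C\log n\,\|\cA g_i\|_1 .
\]
Since $|DF|\le C|Dg_i|+g_i|D\varphi_i|$, the last estimate follows.\qed

\subsection{Proof of Lemma \ref{lem_conf}}
We omit the mode index, and put $\bar\nu_k=\sum_{l\le k}(1+\nu_l)$.

\emph{Step 1: concentration.} Let $Q\in\cD_H$, and let $f$ be deterministic with $|f|\le C1_Q$. Let $\Upsilon_l$ be the integral of $f(X_t)1_{\{I_t=i\}}$ over episode $l$. Write $|\Upsilon_l|^j$ as an integral over ordered times and use the Markov property. Lemma \ref{lem_occ}(i) gives
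\[
\E_{l-1}|\Upsilon_l|^j\le j!\,(C\alpha_H)^{j-1}\,Cg_l(Q).
\]
By Lemma \ref{lem_mart}, outside an event of probability $n^{-10}$, for all $k\le n$,
\begin{equation}\label{conc1}
|(\hat\rho_k-\bar\rho_k)(f)|\le C\Big(\sqrt{\alpha_H\bar\rho_k(Q)\log n}+\alpha_H\log n\Big).
\end{equation}
We use this for $f=P1_Q$ and for the components of $(\theta_i-\theta_i^h)P1_Q$, where $P$ has degree at most five in each variable and $|P|\le1$ on $Q$. By linearity, it suffices to impose it on a rescaled monomial basis. In particular, each of $\hat\rho_k(Q)$ and $\bar\rho_k(Q)$ is at most twice the other plus $C\log n$.

Next, let $\Upsilon_l$ be the sum of $\Omega_Q$ over the switching locations of episode $l$. By \eqref{oscsum} and Lemma \ref{lem_count},
\[
\|\Omega_Q\|_\infty\Big(1+\sup_{x,j}\E_{x,j}N\Big)\le C(\log n)^2 .
\]
In case (B), this uses $h\le\ell$ and $\Lambda\le C\log n$. The strong Markov property gives $\E_{l-1}\Upsilon_l^j\le j!(C\log^2n)^{j-1}\nu_l(\Omega_Q)$. By Lemma \ref{lem_mart}, each of $\hat\nu_k(\Omega_Q)$ and $\bar\nu_k(\Omega_Q)$ is at most twice the other plus $C(\log n)^3$.

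Finally, each component of $\mathrm{Res}_k(\theta,P1_Q)$ is a continuous martingale with quadratic variation at most $C\hat\rho_k(Q)$. Apply the exponential martingale inequality with the parameters $\pm2^{-j}$, $j\le C\log n$. On the event \eqref{conc1} we have $\hat\rho_k(Q)\le Cn$, so we may optimize over $j$ and obtain
\begin{equation}\label{conc2}
|\mathrm{Res}_k(\theta,P1_Q)|\le C\Big(\sqrt{\hat\rho_k(Q)\log n}+\log n\Big).
\end{equation}
There are at most $Cn$ cubes. Hence all these bounds hold together with probability at least $1-n^{-2}$. We work on this event.

\emph{Step 2: $\theta^h$ passes the tests.} Let $P$ be affine with $|P|\le1$ on $Q$. By \eqref{sieve}, the function $(\theta_i-\theta_i^h)P$ is orthogonal to affine functions on each $q\in\cD_h$. Lemma \ref{lem_occ}(ii) therefore gives
\[
\Big|\int_Q(\theta_i-\theta_i^h)P\bar\rho_k\Big|\le Ch\sum_{q\subseteq Q}\osc_q(\bar\rho_k)\le Ch\,\bar\nu_k(\Omega_Q).
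\]
We have $\mathrm{Res}_k(\theta^h,P1_Q)=\mathrm{Res}_k(\theta,P1_Q)+\hat\rho_k((\theta_i-\theta_i^h)P1_Q)$ and $h(\log n)^3\le C$. Step 1 now shows that $\theta^h$ satisfies \eqref{test} for large $n$.

\emph{Step 3: consequences of passing the tests.} Subtracting the tests for $\theta^h$ and $\vartheta$ gives
\[
|\hat\rho_k(\delta P1_Q)|\lesssim\sqrt{\bar\rho_k(Q)}+1+h\bar\nu_n(\Omega_Q).
\]
It remains to replace $\hat\rho_k$ by $\bar\rho_k$. Let $\delta_{Q'}$ be the value of $\delta$ at the center of $Q'$, and let $\hat Q'$ be the parent of $Q'$. Then
\[
\delta1_Q=\delta_Q1_Q+\sum_{Q'\in\cD,\,Q'\subsetneq Q}(\delta_{Q'}-\delta_{\hat Q'})1_{Q'}+\sum_{q\in\cD_h,\,q\subseteq Q}(\delta-\delta_q)1_q .
\]
Multiply by $P$ and apply \eqref{conc1} to each term. The first term contributes $\lesssim\sqrt{\bar\rho_k(Q)}+1$. Since $\delta$ is Lipschitz, every other term is a polynomial of size $O(H)$ on a cube of side $H$. Using $\bar\rho_k\le Cn$ and $nH^d\ge1$, the cubes of side $H$ contribute
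\[
\lesssim|Q|H^{-d}\cdot H\sqrt{\alpha_HnH^d}\le|Q|\sqrt n\,(1+h^{2-d/2}).
\]
This proves \eqref{moment} with $S_Q=h\bar\nu_n(\Omega_Q)+|Q|\sqrt n(1+h^{2-d/2})$. There are $O(\log n)$ levels and $\|\bar\nu_n\|_1\lesssim nN_*$, so \eqref{slack} follows from \eqref{oscsum}.\qed

\subsection{Proof of Theorem \ref{thm_flow}}
Work on the event of Lemma \ref{lem_conf}, which in case (A) does not involve $\varepsilon$ or $\lambda$. By Lemma \ref{lem_path}, $\pi_s=\pi^\vartheta$. Use $v^\lambda(\vartheta)\le v^\lambda(\vartheta;\pi^\theta)$ and apply \eqref{sens} twice. This gives
\[
\E^{\theta,\pi_s}J-v^*(\theta)\le v^\lambda(\theta)-v^*(\theta)+\sum_i\int(\theta_i-\vartheta_i)\cdot\big(F_i^{\theta,\vartheta}-F_i^{\vartheta,\theta}\big).
\]
The first difference on the right is $\lesssim\lambda\ell^{-2}$ by Theorem \ref{thm_bias}. Let $F$ be a component of $F_i^{\theta,\vartheta}$ or of $F_i^{\vartheta,\theta}$. By \eqref{sieve}, \eqref{oscsum} and Lemma \ref{lem_sens},
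\begin{equation}\label{approx}
\Big|\int(\theta_i-\theta_i^h)F\Big|\le Ch\sum_{q\in\cD_h}\osc_q(F)\lesssim h^3\ell^{-2}.
\end{equation}
It remains to bound $\int\delta F$, where $\delta$ is a component of $\theta_i^h-\vartheta_i$.

Let $g^0$ be the occupation density of mode $i$ under the reference policy in $\cO'$, so that $\bar\rho_{n,i}=ng^0$. By \eqref{adjoint}, $\|g^0\|_{W^{2,p}}\le C_p$. Also $g^0\ge c$ on $[0,1]^d$. Indeed, $g^0$ is positive in $\cO'$ by the strong maximum principle, and it depends continuously, in the supremum norm, on the drifts, which range over a compact subset of $C(\bar\cO')$.

Put $\Psi=F/g^0$. Then $|\Psi|\le C$. By the product rule and $\|DF\|_1\le C\|\cA F\|_1$, we have $\|\cA\Psi\|_{L^1(\cO)}\lesssim\ell^{-2}$. Hence, by \eqref{oscsum},
\begin{equation}\label{oscPsi}
\sum_{Q\in\cD_H}\osc_Q(\Psi)\lesssim H^2\ell^{-2}.
\end{equation}
Since $n|Q|\ge1$, inequality \eqref{moment} becomes
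\begin{equation}\label{momentA}
\Big|\int_Q\delta Pg^0\Big|\lesssim\|P\|_{L^\infty(Q)}\Big(\sqrt{|Q|/n}+S_Q/n\Big).
\end{equation}

Let $H_0\in[h,1]$ be the largest dyadic number not exceeding $\ell$. Let $P_Q$ be the $L^2(Q)$ projection of $\Psi$ onto affine functions. Then
\[
\int\delta F=\sum_{Q\in\cD_{H_0}}\int_Q\delta P_Qg^0+\sum_{h\le H<H_0}\sum_{Q\in\cD_H}\int_Q\delta(P_Q-P_{\hat Q})g^0+\sum_{q\in\cD_h}\int_q\delta(\Psi-P_q)g^0 .
\]
On $Q$ we have $|P_Q|\le C$ and $|P_Q-P_{\hat Q}|\le C\osc_{\hat Q}(\Psi)/|Q|\le C$. Since $\delta$ is Lipschitz and $g^0\ge c$, we also have $\|\delta\|_{L^\infty(q)}\le Ch+C|q|^{-1}|\int_q\delta g^0|$. A term of the last sum is therefore at most
\[
Ch\osc_q(\Psi)+C\frac{\osc_q(\Psi)}{|q|}\Big|\int_q\delta g^0\Big| .
\]
Insert \eqref{momentA}. Use \eqref{oscPsi} for the terms containing $\sqrt{|Q|/n}$, and \eqref{slack} for those containing $S_Q$. We obtain
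\[
\Big|\int\delta F\Big|\lesssim n^{-1/2}\ell^{-d/2}+\max_{h\le H\le H_0}n^{-1/2}\ell^{-2}H^{2-d/2}+h^3\ell^{-2}+n^{-1/2}(1+h^{2-d/2}).
\]
The maximum is attained at an endpoint, and $n^{-1/2}h^{2-d/2}\le Ch^3$. So the right-hand side is at most $C(n^{-1/2}\ell^{-d/2}+h^3\ell^{-2})$. This proves \eqref{threeway}.\qed

\subsection{Proof of Theorem \ref{thm_regret}}
The definitions give $n^{-1/(d+2)}\le\lambda^{1/3}\le\min\{\ell_n,n^{-1/(d+4)}\}$. Moreover, either $\ell_n=\varepsilon^{1/3}$ or $\ell_n=\lambda^{1/3}$. Thus $\ell$ is comparable to $\ell_n$, and $nh^{d+4}$ is comparable to $\ell^2$. By \eqref{sens}, $v^\lambda$ is continuous on $\cB_h$, so $\vartheta_k$ can be chosen measurably. The same identity shows that each episode has conditional mean cost at most $C$. It is therefore enough to bound the sum of the conditional regrets on the event of Lemma \ref{lem_conf}.

\emph{Step 1: optimism.} Since $\theta^h\in\cC_{k-1}$,
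\[
v^\lambda(\vartheta_k)\le v^\lambda(\theta^h)\le v^\lambda(\theta^h;\pi^\theta).
\]
By \eqref{sens}, the argument for \eqref{approx}, and Theorem \ref{thm_bias}, the right-hand side exceeds $v^*(\theta)$ by $\lesssim h^3\ell^{-2}$. Apply \eqref{sens} and \eqref{approx} once more, to $v^\lambda(\theta;\pi^{\vartheta_k})$. Up to a term $\lesssim nh^3\ell^{-2}$, the regret is bounded by $m(d+1)$ sums of the form
\[
\sum_{k\le n}\Big|\int\delta_kF_k\Big| .
\]
Here $\delta_k$ and $F_k$ are corresponding components of $\theta_i^h-\vartheta_{k,i}$ and $F_i^{\theta,\vartheta_k}$. We fix one such sum. The rest of the argument is pathwise. The occupation densities are no longer bounded below, so we use a decomposition adapted to them.

\emph{Step 2: local energies.} On $[0,1]^d$, put $\tilde g_k=g_{k,i}+1/n$ and $\rho_k=\sum_{l\le k}\tilde g_l$. Since $0\le\rho_k-\bar\rho_{k-1,i}\le C$, inequality \eqref{moment} holds for $\delta_k$ with $\rho_k$ in place of $\bar\rho_{k-1,i}$. For $Q\in\cD_H$, define
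\[
u_{k,Q}=\frac{\tilde g_k(Q)}{\rho_k(Q)},\qquad e_{k,Q}=H^2\int_Q\frac{|D\tilde g_k|^2+|DF_k|^2}{\tilde g_k}+\osc_Q(\tilde g_k)+\osc_Q(F_k),\qquad E_Q=\sum_{k\le n}e_{k,Q}.
\]
We have $1/n\le\rho_k\le Cn$, and $u_{k,Q}\le\log(\rho_k(Q)/\rho_{k-1}(Q))$ for $k\ge2$. Together with Lemma \ref{lem_sens} and \eqref{oscsum}, this gives
\begin{equation}\label{pot}
\sum_{k\le n}u_{k,Q}\le C\log n,\qquad\sum_{Q\in\cD_H}E_Q\lesssim nH^2\ell^{-2}.
\end{equation}

Put
\[
U_{k,Q}=\frac{F_k(Q)}{\rho_k(Q)},\qquad R_{k,Q}=F_k-U_{k,Q}\rho_k,\qquad x_{k,Q}=\sqrt{u_{k,Q}e_{k,Q}}+u_{k,Q}\sqrt{E_Q}.
\]
By \eqref{pot} and the Cauchy--Schwarz inequality, $\sum_kx_{k,Q}\lesssim\sqrt{E_Q}$. We now drop the index $k$. Clearly $|U_Q|\le Cu_Q$.

Write $\langle f\rangle_Q$ for the average of $f$ over $Q$. The Poincar\'e and Cauchy--Schwarz inequalities bound the $L^1(Q)$ norms of $F-\langle F\rangle_Q$ and $\tilde g-\langle\tilde g\rangle_Q$ by $C\sqrt{\tilde g(Q)e_Q}$. Summing the latter bound over episodes gives the first inequality below. The second follows from $R_Q=F-\langle F\rangle_Q-U_Q(\rho-\langle\rho\rangle_Q)$ and $|F|\le C\tilde g$:
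\begin{equation}\label{poinc}
\|\rho-\langle\rho\rangle_Q\|_{L^1(Q)}\le C\sqrt{\rho(Q)E_Q},\qquad\|R_Q\|_{L^1(Q)}\le C\min\Big\{x_Q\sqrt{\rho(Q)},\ u_Q\rho(Q)\Big\}.
\end{equation}

\emph{Step 3: decomposition.} With $H_0$ as in the previous proof,
\begin{equation}\label{haar}
\int\delta F=\sum_{Q\in\cD_{H_0}}U_Q\int_Q\delta\rho+\sum_{h\le H<H_0}\sum_{Q\in\cD_H}(U_Q-U_{\hat Q})\int_Q\delta\rho+\sum_{q\in\cD_h}\int_q\delta R_q .
\end{equation}
By \eqref{moment}, a term of the first sum is $\lesssim u_Q(\sqrt{n|Q|}+1+S_Q)$.

For the second sum, we claim that
\begin{equation}\label{detail}
|U_Q-U_{\hat Q}|\sqrt{\rho(Q)}\le C\Big(x_{\hat Q}+u_Q\sqrt{E_{\hat Q}}\Big).
\end{equation}
Let $C_0$ be a large constant. If $\rho(\hat Q)\le C_0E_{\hat Q}$, the claim follows from $|U_Q-U_{\hat Q}|\le C(u_Q+u_{\hat Q})$. Otherwise, the first inequality in \eqref{poinc} gives $\rho(Q)\ge2^{-d-1}\rho(\hat Q)$. The claim then follows from the second inequality and the identity $(U_Q-U_{\hat Q})\rho(Q)=\int_QR_{\hat Q}$. By \eqref{moment} and \eqref{detail}, a term of the second sum is
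\[
\lesssim x_{\hat Q}+u_Q\sqrt{E_{\hat Q}}+(u_Q+u_{\hat Q})(1+S_Q).
\]

For the third sum, let $P$ be the $L^2(q)$ projection of $R_q/\langle\rho\rangle_q$ onto affine functions. Then $\|P\|_{L^\infty(q)}\le C\|R_q\|_{L^1(q)}/\rho(q)$. Also $\osc_q(R_q)\le e_q+Cu_qE_q$. By \eqref{poinc},
\[
\|R_q-P\rho\|_{L^1(q)}\le C\osc_q(R_q)+\|P\|_{L^\infty(q)}\|\rho-\langle\rho\rangle_q\|_{L^1(q)}\le C\osc_q(R_q)+Cx_q\sqrt{E_q}\le C(e_q+u_qE_q).
\]
Now subtract from $P$ its $\rho$-weighted mean on $q$. Since $\int_qR_q=0$, this at most doubles $\|P\|_{L^\infty(q)}$ and $\|R_q-P\rho\|_{L^1(q)}$, and it makes $R_q-P\rho$ have integral zero. Apply \eqref{moment} to $\int_q\delta P\rho$, and the Lipschitz bound on $\delta$ to $\int_q\delta(R_q-P\rho)$. We obtain
\[
\Big|\int_q\delta R_q\Big|\lesssim x_q+u_q(1+S_q)+h(e_q+u_qE_q).
\]

\emph{Step 4: summation.} Sum these bounds over $k$ and use \eqref{pot}:
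\[
\sum_k\Big|\int\delta_kF_k\Big|\lesssim\sqrt n\,\ell^{-d/2}+\sum_{h\le H\le H_0}\sum_{Q\in\cD_H}\big(\sqrt{E_Q}+1+S_Q\big)+h\sum_{q\in\cD_h}E_q .
\]
By the Cauchy--Schwarz inequality, $\sum_{Q\in\cD_H}\sqrt{E_Q}\lesssim\sqrt n\,\ell^{-1}H^{1-d/2}$. This bound is largest at $H=h$ or $H=H_0$. With \eqref{slack}, the total is
\[
\lesssim\sqrt n\,\ell^{-d/2}+\sqrt n\,\ell^{-1}h^{1-d/2}+h^{-d}+nh^3\ell^{-2}.
\]
Each of the last three terms is at most $Ch^{-d-1}\le C(n/\ell_n^2)^{(d+1)/(d+4)}$.\qed

\subsection{Proof of Theorem \ref{thm_lower} and of the Lower Bound in Theorem \ref{thm_bias}}\label{sec_lower}
We choose the candidate value functions first, and then solve for the coefficients.

\emph{Step 1: a family of models.} Let $(\cL^0-r)w=-1$ in $\cO$, with $w=0$ on the boundary. Since $w>0$ inside, there is a closed cube $B\subset\cO$ on which $D_1w\ge c$. Fix a smaller concentric cube $B'$ and a smooth cutoff $\chi$ that is supported in the interior of $B$ and equals one near $B'$.

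Suppose that we are given nonnegative functions $\chi_1,\chi_2,\Xi,\gamma_1,\dots,\gamma_m$, supported in the interior of $B$, such that
\begin{equation}\label{ingr}
\chi_1+\chi_2\le1,\qquad \Xi\le\varepsilon\chi_2,\qquad \|\varepsilon\chi_1\|_{C^{2,1}}+\|\varepsilon\chi_2\|_{C^{2,1}}+\|\Xi\|_{C^{2,1}}+\|\gamma_i\|_{C^{0,1}}\le C .
\end{equation}
Put $s_1=\varepsilon\chi_1$ and $s_2=\varepsilon\chi_2-\Xi$. With $\mathbf e_1$ the first coordinate vector, define
\begin{gather*}
V_i=M_0w+s_1\bar G_{i1}+s_2\bar G_{i2},\qquad L_i=M_0-(\cL^0-r)(\chi_1G_{i1}+\chi_2G_{i2}),\\
b_i=\frac{\gamma_i+\bar G_{i2}(\cL^0-r)\Xi}{D_1V_i}\,\mathbf e_1\ \text{ on }B,\qquad b_i=0\ \text{ outside }B .
\end{gather*}
For a large constant $M_0$, we have $L_i\ge0$, and $D_1V_i\ge1$ on $B$. The model therefore lies in $\Theta$ for $K\ge K_0$. The running costs do not depend on $\Xi$ or $\gamma$.

A direct computation gives $\cL_iV_i-rV_i+L_i=\gamma_i$. Moreover, $\Delta_{ij}:=G_{ij}+V_j-V_i$ equals
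\[
(\varepsilon-s_1-s_2)\bar G_{ij}+s_1(\bar G_{ij}+\bar G_{j1}-\bar G_{i1})+s_2(\bar G_{ij}+\bar G_{j2}-\bar G_{i2}).
\]
Thus $\Delta_{ij}\ge0$, and the strict triangle inequality gives
\begin{equation}\label{into2}
\Delta_{i2}\ge c\big(\varepsilon(1-\chi_2)+\Xi\big)\qquad(i\ne2).
\end{equation}
By \eqref{dynkin}, $\E J-\mu(V_1)$ is the mean of the nonnegative \emph{loss}
\[
\int_0^\zeta\gamma_{I_t}(X_t)dt+\sum_{\text{switches }i\to j}\Delta_{ij}(X_t).
\]

Let $\Sigma_1=\{\chi_1=1\}$ and $\Sigma_2=\{\chi_2=1,\ \Xi=0\}$. These are disjoint compact sets, and $\Delta_{ij}=0$ on $\Sigma_j$ for $j=1,2$. Suppose that
\begin{equation}\label{support}
\text{for every $i$, the function $\gamma_i$ is supported in }\bigcup_{j\in\{1,2\}\setminus\{i\}}\Sigma_j .
\end{equation}
Then the strategy that switches to $j$ on reaching $\Sigma_j$ has zero loss, so $v^*=\mu(V_1)$.

\emph{Step 2: a testing inequality.} The functions $\Xi$ and $\gamma$ will depend on bits $\xi_q\in\{0,1\}$, indexed by disjoint cubes $q$ of side $h$, called cells. Write $\frac12q$ for the concentric cube of half the side. Let $\psi_q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one on $\frac12q$ and supported in the interior of $q$. For an amplitude $A\le h$, we will have $|b_i|\le CA$, and changing $\xi_q$ will change the drifts only in $q$. Give $\xi$ the uniform distribution.

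Consider one charged episode. Let $\mathrm{tv}_q$ be the total variation distance between the laws of the earlier data for $\xi_q=0$ and $\xi_q=1$, averaged over the other bits. Take $\bar k$ disjoint time blocks in $[0,1]$. Suppose that we have events $\mathsf E_{k,q}$, disjoint in $q$ for each block $k$ and determined by the state path and the clock up to time one. Suppose also that on $\mathsf E_{k,q}$ the path of $(X,I)$ defines a guess of $\xi_q$, such that a wrong guess forces a loss of at least $cAh^2$ in block $k$. We claim that
\begin{equation}\label{assouad}
\text{mean loss}\ \ge\ cAh^2\Big(\sum_{k,q}\mathbb P_0(\mathsf E_{k,q})\frac{1-\mathrm{tv}_q}2-CA\bar k\Big),
\end{equation}
where $\mathbb P_0$ is the law of a driftless episode.

To see this, set the drift to zero in the charged episode only. This changes the joint law, up to time one of that episode, by at most $CA$ in total variation. It therefore changes the mean number of wrong guesses by at most $CA\bar k$. After the change, $\mathsf E_{k,q}$ is independent of $\xi$ and of the earlier data. Conditionally on $\mathsf E_{k,q}$, the guess is a randomized test based on those data, so it errs with probability at least $(1-\mathrm{tv}_q)/2$. This proves \eqref{assouad}.

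For at most $n$ earlier episodes, in either domain, Girsanov's theorem, Pinsker's inequality and Lemma \ref{lem_occ}(i) give $\mathrm{tv}_q^2\le CA^2nh^d$. In Steps 3 and 4 we take
\begin{equation}\label{amp}
A=c'\min\{h,(nh^d)^{-1/2}\},
\end{equation}
with $c'$ so small that $\mathrm{tv}_q\le1/2$. Note that $A\le h_*:=n^{-1/(d+2)}$.

We will use two facts about $\mathbb P_0$. At all times in $[0,1]$, the killed process has density at least $c$ on $B$, by comparison with the principal Dirichlet eigenfunction of the adjoint of $\cL^0$. Also, the probability of following a tube of fixed shape, at length scale $R$ and time scale $R^2$, is bounded below uniformly in $R\le1$. This is the support theorem \cite[Theorem I.8.5]{Bass}, applied after rescaling.

\emph{Step 3: small switching costs.} Let $\varepsilon\le c_0h_*^3$ and $h=h_*$. Fill $B'$ with a grid of cells. Take $\chi_1=\chi_2=\Xi=0$ and
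\[
\gamma_i=A\sum_q\psi_q\big(\xi_q1_{\{i\ne1\}}+(1-\xi_q)1_{\{i\ne2\}}\big).
\]
Use $\lfloor h^{-2}\rfloor$ blocks of length $h^2$. Let $\mathsf E_{k,q}$ be the event that the episode is running and $X\in\frac12q$ throughout block $k$. Then $\sum_q\mathbb P_0(\mathsf E_{k,q})\ge c$. Guess $1$ if mode $1$ is used for at least half of the block, and $0$ otherwise. A wrong guess costs at least $Ah^2/2$. By \eqref{assouad}, the mean loss is at least $ch_*$.

A controller who knows $\xi$ can switch to the correct mode on entering the support of each $\psi_q$. These supports are $ch$ apart, so this takes at most $Ch^{-2}$ switches on average. Hence $v^*\le\mu(V_1)+Cc_0h_*$. For small $c_0$, the mean excess cost is at least $ch_*$. This is the required bound, since $\ell_n=h_*$.

\emph{Step 4: large switching costs.} Let $\varepsilon\ge c_0h_*^3$. We build a pattern of slabs that forces repeated switching, and hide the bits on the edges of the slabs. Put $R=c_1\varepsilon^{1/3}$ and let $h\le c_2R$, with small constants $c_1,c_2$.

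Fix an $8$-periodic function $\phi\in C^{2,1}(\R;[0,1])$ that equals $1$ on $[0,2]$, equals $0$ on $[3,7]$, and satisfies
\[
1-\phi\ge c\dist(\cdot,[0,2]+8\mathbb Z)^3 .
\]
Set
\[
\chi_1(x)=\chi(x)\,\phi(x_1/R+4),\qquad\chi_2(x)=\chi(x)\,\phi(x_1/R).
\]
Take cells in $B'$ that are centered on the hyperplanes $\{x_1=z\}$, $z\in8R\mathbb Z$, and form a grid along each of them. Near such a hyperplane, write $y=x_1-z$.

In each cell, fix a closed cube $q^+\subset\frac12q\cap\{y\ge h/8\}$ of side $h/16$. Let $\psi_q^+$ be a rescaled bump that equals one on $q^+$ and is supported in $q\cap\{y\ge0\}$. Let $\psi^-$ be a cutoff with Lipschitz constant $C/R$ that is supported in $\Sigma_1$ and equals one on each set $B'\cap\{|y+3R|\le R/2\}$. Define
\[
\Xi=Ah^2\sum_q\xi_q\psi_q,\qquad\gamma_i=A\psi^-1_{\{i\ne1\}}+A\sum_q(1-\xi_q)\psi_q^+1_{\{i\ne2\}} .
\]
On the cells we have $\chi_2\ge1/2$ and $Ah^2\le h^3\le\varepsilon/2$. Conditions \eqref{ingr} and \eqref{support} follow.

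Use $\lfloor R^{-2}\rfloor$ blocks of length $R^2$. Say that a block contains a \emph{passage} through $q$ if the clock does not ring during the block and the following events occur in order.
\begin{enumerate}
\item[(a)] At the start of the block the episode is running, $X\in\frac12B'$, and $|y+3R|\le R/4$ for some $z$. The state stays within $R/4$ of this point for time $R^2/3$.
\item[(b)] Within a further time $R^2/3$ it reaches $\{y=-h\}$, staying in $\{y\ge-4R\}$ and within $4R$ of its starting point. The cell nearest to the first hitting point is $q$, with ties broken by a fixed rule.
\item[(c)] During the next $h^2/2$ units of time it travels to $q^+$ inside $\{-4R\le y\le-h/8\}\cup\frac12q$. It then stays in $q^+$ for time $h^2/2$.
\end{enumerate}
Let $\mathsf E_{k,q}$ be this event for block $k$. Apply the support theorem at scale $R$ for (a) and (b), and at scale $h$ for (c). The strong Markov property gives $\sum_q\mathbb P_0(\mathsf E_{k,q})\ge c$.

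Guess $0$ if there is a switch into mode $2$ during the passage, and $1$ otherwise. We check that a wrong guess is costly.
\begin{itemize}
\item Suppose that $\xi_q=1$ and such a switch occurs. At its location, either $\varepsilon(1-\chi_2)\ge ch^3$ or $\Xi=Ah^2$. By \eqref{into2}, the loss is at least $cAh^2$.
\item Suppose that $\xi_q=0$ and no such switch occurs. If the mode is $2$ throughout (a), the loss is at least $AR^2/3$. Otherwise the mode differs from $2$ throughout the stay in $q^+$, and the loss is at least $Ah^2/2$.
\end{itemize}
By \eqref{assouad}, the mean excess cost is at least $cAh^2R^{-2}$.

Now take $h=c_2R$ or $h=\min\{c_2R,h_*\}$. In both cases $h\ge ch_*$, so \eqref{amp} gives $A\ge c(nh^d)^{-1/2}$. Since $R$ is comparable to $\ell_n$, the two choices give the lower bounds $cn^{-1/2}\ell_n^{-d/2}$ and $ch_*^3\ell_n^{-2}$.

Steps 3 and 4 prove the bound on $\mathcal E_n$. They apply equally to each episode of the online problem, so $\mathcal R_n\ge c\sqrt n\,\ell_n^{-d/2}$.

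\emph{Step 5: the cost of exploration.} Let $A=h=n^{-1/(d+4)}$. We show that $\mathcal R_n\ge ch^{-d-1}$. If $\varepsilon<h^3$, then $\ell_n\le h$ and the previous bound suffices.

Otherwise, fill $B'$ with a grid of cells. Let $\tilde\psi_q$ be a rescaled bump with values in $[0,1]$ that is supported in $q$ and equals one on the support of $\psi_q$. Take
\[
\chi_1=0,\qquad\chi_2=\chi,\qquad\Xi=Ah^2\sum_q\xi_q\psi_q,\qquad\gamma_i=A\sum_q(1-\xi_q)\tilde\psi_q1_{\{i\ne2\}} .
\]
Again \eqref{ingr} and \eqref{support} hold. Let $\bar{\mathcal R}$ be the regret averaged over $\xi$.

Changing $\xi_q$ from $0$ to $1$ changes $b_i$ by at most $CA\tilde\psi_q1_{\{i\ne2\}}$. The square of this quantity is at most $CA\gamma_i1_q$, where $\gamma_i$ is evaluated at $\xi_q=0$. By Girsanov's theorem and Pinsker's inequality, in every episode
\[
\sum_q\mathrm{tv}_q^2\le CA\,\bar{\mathcal R}.
\]
Hence either $\bar{\mathcal R}\ge ch^{-d}/A$, and we are done, or in every episode $\mathrm{tv}_q\le1/2$ for at least half of the cells.

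In the second case, use the single block $[0,h^2]$. Let $\mathsf E_q$ be the event that the episode is running and $X\in\frac12q$ throughout the block. Then $\mathbb P_0(\mathsf E_q)\ge ch^d$. Guess $0$ if there is a switch into mode $2$ during the block, and $1$ otherwise. Since the initial mode is $1$, a wrong guess costs at least $cAh^2$. By \eqref{assouad}, $\bar{\mathcal R}\ge cnAh^2=ch^{-d-1}$. This completes the proof of Theorem \ref{thm_lower}.

\emph{Step 6: the regularization bias.} Use the model of Step 4 with $R=c_1(\varepsilon+\lambda)^{1/3}$, $A=h=c_2R$ and $\xi=0$. Then $\Xi=0$, and \eqref{ingr} and \eqref{support} still hold. A passage with no switch has loss at least $cR^3\ge c\lambda$. Since $\Ent(z)\ge z-2$, the mean entropy cost of a feedback policy is at least $\lambda(\E N-C)$.

The mean number of passages is at least $(c-CA)R^{-2}$, by comparison with $\mathbb P_0$ as in Step 2. For small $\varepsilon+\lambda$, we conclude that
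\[
v^\lambda-v^*\ge c\lambda R^{-2}-C\lambda\ge c\lambda(\varepsilon+\lambda)^{-2/3}.
\]
This proves the lower bound in Theorem \ref{thm_bias}.\qed

\subsection{Proof of Corollary \ref{cor_main}}
Take $\lambda=n^{-3/(d+2)}$ in Theorem \ref{thm_flow}. Then $\ell$ is comparable to $\ell_n$. By \eqref{sens}, the exceptional event contributes at most $Cn^{-2}$ to the mean excess cost. This matches the first bound of Theorem \ref{thm_lower}.

For the regret, put $M=n\ell_n^{d+2}\ge1$. The bound in Theorem \ref{thm_regret} equals
\[
\ell_n^{-d-1}\big(M^{1/2}+M^{(d+1)/(d+4)}\big).
\]
The first term is at least as large as the second if $d\le2$ or $M=1$. For fixed $\varepsilon>0$ and $d\ge3$, the bound is of order $n^{(d+1)/(d+4)}$. In each case it matches Theorem \ref{thm_lower}.\qed

\appendix
\section{Green Function and Martingale Estimates}
Let $\cO$ be any bounded smooth domain. Since $\cA$ is uniformly elliptic with smooth coefficients, its Green function is symmetric, nonnegative, and satisfies, for $x\ne y$,
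\begin{equation}\label{green}
\Gamma(x,y)+|D_y\Gamma(x,y)|\le C|x-y|^{1-d},\qquad|D^2_y\Gamma(x,y)|\le C|x-y|^{-d}.
\end{equation}
In addition, $\Gamma(x,y)\le C|x-y|^{2-d}$ for $d\ge3$. See \cite{Kra}; for $d=1$ the Green function is explicit.

The operator $T$ is bounded on $L^1$ and $L^\infty$. The composition rule for Riesz kernels shows that the kernel of $T^2$ is at most $C$ times that of $T$, and that the kernel of $T^{d+1}$ is bounded. For $d\ge3$ and $j\le d$, it also shows that the kernel of $\Gamma T^j$ is at most $C|x-y|^{2-d}$.

\begin{lemma}\label{lem_green}
Let $f\in W^{2,2}\cap W_0^{1,2}(\cO)$. Then $\osc_q(f)\le\int\omega_q^0|\cA f|$, and \eqref{oscsum} holds. If $\cA f$ is bounded, then
\[
|Df(x)-Df(y)|\le C\|\cA f\|_\infty|x-y|\log(C/|x-y|).
\]
\end{lemma}
\begin{proof}
The first claim follows from $f=-\Gamma\cA f$, because $\osc_q$ is a seminorm. For \eqref{oscsum}, it suffices to prove that $\sum_{q\in\cD_H}\omega_q^0(x)\le CH^2\log(2/H)$.

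If $q\subset\cO$ and $\dist(x,q)\ge H$, Taylor's formula gives $\omega_q^0(x)\le CH^{d+2}\dist(x,q)^{-d}$. The sum over these cubes has the required size. For the other cubes, apply the Poincar\'e inequality to the zero extension of $\Gamma(x,\cdot)$:
\[
\omega_q^0(x)\le CH\int_q|x-y|^{1-d}dy .
\]
Among these cubes, those that meet $\cO$ lie within $CH$ of $x$ or of $\partial\cO$. For $R\ge H$, their union has measure at most $CHR^{d-1}$ in the ball of radius $R$ about $x$. The integral of $|x-y|^{1-d}$ over the union is therefore at most $CH\log(2/H)$.

For the last claim, split the Green representation of $Df(x)-Df(y)$ at distance $C|x-y|$ from $x$. Use the first bound of \eqref{green} on the near part and the second on the far part.
\end{proof}

\begin{lemma}\label{lem_mart}
Let $(\Upsilon_l)_{l\le n}$ be adapted, let $w_l\in[0,n]$ be predictable, and let $\alpha\in[n^{-1},n]$. Suppose that $\E_{l-1}|\Upsilon_l|^j\le j!\,\alpha^{j-1}w_l$ for all $j\ge2$. Then with probability at least $1-n^{-10}$, for all $k\le n$,
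\[
\Big|\sum_{l\le k}(\Upsilon_l-\E_{l-1}\Upsilon_l)\Big|\le C\Big(\alpha\log n\sum_{l\le k}w_l\Big)^{1/2}+C\alpha\log n .
\]
\end{lemma}
\begin{proof}
For $|t|\le1/(2\alpha)$, expanding the exponential gives
\[
\E_{l-1}\exp\big(t(\Upsilon_l-\E_{l-1}\Upsilon_l)\big)\le\exp(2t^2\alpha w_l).
\]
Fix such a $t>0$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2n^{-12}$ the left-hand side of the claim is at most $2t\alpha\sum_{l\le k}w_l+12t^{-1}\log n$ for all $k$. Take a union bound over $t=2^{-j}/\alpha$ with $1\le j\le C\log n$, and choose the best $j$.
\end{proof}

\end{document}
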